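# Universality and Intractability of Candecomp/Parafac for Arrays with Two Slices

Claude

*Autonomous unpublished manuscript*

Arrays with two slices are the best understood case of the real Candecomp/Parafac (CP) model, because their rank can be read off from an eigenvalue problem. We show that fitting CP to them by least squares is nevertheless as hard as solving arbitrary systems of real polynomial equations. Every nonempty compact semialgebraic set is homeomorphic to the set of optimal limit points of the $p$-component fit to some $p\times p\times2$ array. Deciding whether the infimum of the loss is at most 1 is complete for the existential theory of the reals. It is NP-hard to decide whether degeneracy occurs when $R$ components are fitted to an $(R+1)\times(R+1)\times2$ array, and to predict how many of $p$ components diverge for a $p\times p\times2$ array. Both statements hold for arrays whose answer is unchanged by small perturbations. Finally, for every fixed $\varepsilon>0$, it is NP-hard to approximate the $p$-component infimum within a factor $2^{p^{1-\varepsilon}}$, even when all entries are $-1$, $0$ or $1$. The hardness results concern the worst case as the order of the slices grows.

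Key words: Candecomp, Parafac, degenerate solutions, matrix pencils, universality, NP-hardness.

## Introduction

The CP model of Carroll & Chang (1970) and Harshman (1970) approximates a real three-way array $\underline X$, with slices $X_k$, by a sum of $R$ real rank-1 arrays. With $\|\cdot\|$ denoting the Frobenius norm, put

$$f_R(\underline X)=\inf\{\|\underline X-\underline Y\|^2:\ \operatorname{rank}(\underline Y)\le R\}.$$

Let $\bar S_R$ be the closure of the set of arrays of rank at most $R$. We call a point of $\bar S_R$ nearest to $\underline X$ an *optimal limit*. A best rank-$R$ approximation exists exactly when some optimal limit has rank at most $R$. Otherwise, every sequence of CP solutions whose loss tends to $f_R(\underline X)$ has diverging components (Krijnen, Dijkstra, & Stegeman, 2008). This is known as *degeneracy*. In its simplest form, the *two-factor degeneracy* of Kruskal, Harshman, & Lundy (1989), two components grow without bound while their sum converges.

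Much of what is known about degeneracy concerns two slices. Ten Berge, Kiers, & De Leeuw (1988) treated one $2\times2\times2$ array, the K3 array, and De Silva & Lim (2008) treated all arrays of that size. Stegeman (2006) explained degeneracy for $p\times p\times2$ arrays and $R=p$. If $X_2X_1^{-1}$ has complex eigenvalues, the fit must make them real, and it ends at a boundary point where eigenvalues coincide. Rectangular slices are studied in Stegeman (2008, 2013). Stegeman & De Lathauwer (2009) reformulated the search for an optimal limit as an optimization over orthogonal matrices.

This work suggests that the two-slice case might be solved completely. One would like to compute the infimum, to tell from the data whether degeneracy will occur, and to predict its type. Stegeman (2006) looked for rules that predict the type from the eigenvalues of $X_2X_1^{-1}$, and found none. He also observed that the K3 array has infinitely many optimal limits, which raises the question of which sets of optimal limits are possible.

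Existing hardness results do not settle these questions. Computing the rank is NP-hard (Håstad, 1990), and so is best rank-1 approximation (Hillar & Lim, 2013; see also Song, Woodruff, & Zhong, 2019). The rank problem is even $\exists\mathbb R$-complete, that is, equivalent under polynomial-time reductions to the solvability of polynomial systems over the reals (Shitov, 2016; Schaefer & Štefankovič, 2018). These results use an unbounded number of slices, and Koiran (2024) lists the rank problem for three or four slices as open. For two slices, the rank can be computed efficiently (Ja' Ja', 1979).

Our main result shows that least squares approximation with two slices has no such simplicity.

**Theorem 1.** *Let $g_1,\dots,g_m$ be rational polynomials of degree at most 2 on $\mathbb R^d$, with $g_1(x)=1-\|x\|^2$. Let $\mathcal Z=\{x: g_\ell(x)\ge0\text{ for all }\ell\}$ and $p=(d+1)(2m+3)+2$. One can construct in polynomial time a rational $p\times p\times2$ array $\underline X$ with the following properties.*

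(i) *If $\mathcal Z$ is empty, then $f_p(\underline X)>1$.*

(ii) *If $\mathcal Z$ is nonempty, then $f_p(\underline X)=1$ and no best rank-$p$ approximation exists. The optimal limits are exactly the arrays obtained by subtracting*

$$\frac1{1+\|x\|^2}\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{T},\qquad x\in\mathcal Z,$$

*from the leading $(d+1)\times(d+1)$ block of $X_1$.*

This is a universality theorem in the spirit of Mnëv (1988).

**Corollary 1.** *Consider rational $p\times p\times2$ arrays and $R=p$, with $p$ unrestricted.*

(i) *Deciding whether $f_p(\underline X)\le1$ is $\exists\mathbb R$-complete.*

(ii) *Every nonempty compact semialgebraic set is homeomorphic to the set of optimal limits of some array.*

(iii) *Every real algebraic number field is generated by the entries of the unique optimal limit of some array.*

In particular, the rank problem for arrays with any number of slices and modes reduces to the problem studied by Stegeman (2006).

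Our next two results concern degeneracy itself, and they hold on open sets of data. A *formula* is a conjunction of $m$ clauses in $n\ge3$ Boolean variables, each clause being a disjunction of three literals on distinct variables.

**Theorem 2.** *Let $R=p=2(n+m+1)$. From a formula one can construct in polynomial time a $p\times p\times2$ array $\underline X$, with polynomially bounded integer entries, such that:*

(i) *the Jordan form of $X_2X_1^{-1}$ depends only on $n$ and $m$; and*

(ii) *for $\underline X$ and all sufficiently close arrays, every optimal limit has exactly $n+1$ two-factor degeneracies if the formula is satisfiable, and exactly one otherwise. No other components diverge.*

*It is NP-hard to distinguish arrays with two diverging components from arrays with at least $3p/7$.*

**Theorem 3.** *Let $R=2(n+m)+3$. From a formula one can construct in polynomial time an $(R+1)\times(R+1)\times2$ array with polynomially bounded integer entries and the following property. Each array within distance 1 of it has a best rank-$R$ approximation if and only if the formula is unsatisfiable. Hence, deciding whether degeneracy occurs is NP-hard.*

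**Theorem 4.** *For every fixed $\varepsilon>0$, it is NP-hard to compute a number between $f_p(\underline X)$ and $2^{p^{1-\varepsilon}}f_p(\underline X)$ for $p\times p\times2$ arrays with entries in $\{-1,0,1\}$.*

The proof of Theorem 1 has two steps. First, a trace inequality shows that the unit ball around a suitably weighted array can meet $\bar S_p$ only at arrays $(X_1-vv^T,X_2)$ with $\|v\|=1$. Next, Hermite interpolation is used to make the eigenvalues of such an array real exactly when $v$ satisfies prescribed quadratic inequalities. Theorems 2–4 share a second construction, in which each variable and each clause controls one pair of eigenvalues.

Several ingredients are borrowed. Large weights are used to force the fit of selected entries by Gillis & Glineur (2011). Realizing a rational matrix function as a block of a resolvent is standard in systems theory (Kailath, 1980). Hard problems have been encoded in eigenvalue locations in the study of output feedback (Blondel & Tsitsiklis, 1997; Fu, 2004; Ahmadi, Chaudhry, Narang, & Tang, 2026; Liu, 2026; Löfberg, 2026). There the admissible perturbations have a prescribed structure, whereas in CP every entry may change at the same cost. Noferini & Poloni (2026) survey related nearness problems for pencils.

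## Eigenvalues and the Closure of the Rank-$p$ Set

Call a $p\times p\times2$ array $\underline Y$ *regular* if the binary form $\det(\mu Y_2-\lambda Y_1)$ is not identically zero. Its $p$ zeros $\lambda/\mu$ are the *eigenvalues* of $\underline Y$, where $\infty$ counts as real. The *nullity* of an eigenvalue is that of $\mu Y_2-\lambda Y_1$. If $Y_1$ is nonsingular, these are the eigenvalues and geometric multiplicities of $Y_2Y_1^{-1}$. We use the following known facts.

**Lemma 1.** *Let $\underline Y$ be a real $p\times p\times2$ array.*

(i) *$\underline Y\in\bar S_p$ if and only if there are orthogonal $Q_a,Q_b$ such that both matrices $Q_a^TY_kQ_b$ are upper triangular.*

(ii) *A regular $\underline Y$ lies in $\bar S_p$ if and only if all its eigenvalues are real.*

(iii) *A regular $\underline Y$ has rank at most $p$ if and only if all its eigenvalues are real and have multiplicity equal to their nullity. If they are real and distinct, all arrays near $\underline Y$ have rank $p$.*

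For (i) and (ii), see Stegeman & De Lathauwer (2009) and Stegeman (2010, Proposition 2.2 and Theorem 2.3). For (iii), mix the slices to make $Y_1$ nonsingular and apply Stegeman (2006, Lemmas 1 and 2).

Suppose $Y_1$ is nonsingular, $\underline Y\in\bar S_p$ has $s$ double eigenvalues of nullity 1, and its other eigenvalues are simple. The components of a nearby rank-$p$ array $\underline Y'$ have slices $(\Pi Y_1',\lambda\Pi Y_1')$, where $\Pi$ is the spectral projector for an eigenvalue $\lambda$ of $Y_2'Y_1'^{-1}$. As $\underline Y'\to\underline Y$, the projectors for the simple eigenvalues converge. The two projectors for a double eigenvalue have a convergent sum. Each of them diverges, since a bounded subsequence would give nullity 2. Thus $\underline Y$ *has exactly $s$ two-factor degeneracies*, and no other components diverge (cf. Stegeman, 2006).

Below, $\|\cdot\|_2$ is the spectral norm and $e_j$ is the $j$th unit vector.

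## Arrays with a Prescribed Set of Optimal Limits

For $v\in\mathbb R^n$, let $\hat v\in\mathbb R^p$ be $v$ padded with zeros. The following lemma is proved at the end of this section.

**Lemma 2.** *Let*

$$T=\begin{bmatrix}O&T_{12}\\T_{21}&T_{22}\end{bmatrix}$$

*be a real $p\times p$ matrix with a zero $n\times n$ leading block and $\operatorname{tr}(T^2)=-2$. Suppose $P=-T_{12}T_{21}$ is symmetric, $\operatorname{tr}P=1$, and $P\succeq\kappa I$ with $\kappa>0$. Let $\tau\ge\max(1,\|T\|)$ and $M\ge192\tau^2/\kappa$. Put*

$$D=\operatorname{diag}(I_n,MI_{p-n}),\qquad X_1=D^2,\qquad X_2=M\,DTD.\tag{1}$$

*Then every $\underline Y\in\bar S_p$ with $\|\underline X-\underline Y\|\le1$ equals $\underline Y(v)=(X_1-\hat v\hat v^T,\,X_2)$ for some unit vector $v\in\mathbb R^n$.*

### Quadratic Inequalities as Real Roots

Let $n=d+1$, and let $Q_\ell$ be the symmetric matrix with $g_\ell(x)=(1,x^T)Q_\ell(1,x^T)^T$. For a unit vector $v$, the inequality $v^TQ_1v\ge0$ says that $v_1^2\ge1/2$. Hence the unit vectors with $v^TQ_\ell v\ge0$ for all $\ell$ are exactly

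$$\pm(1,x^T)^T/\sqrt{1+\|x\|^2},\qquad x\in\mathcal Z.$$

Put $w(z)=z(z+1)\cdots(z+m)$. For $1\le\ell\le m$, let $\varphi_\ell$ be the Hermite interpolation polynomial of degree at most $2m+3$ with

$$\varphi_\ell(\pm i)=0,\qquad \varphi_\ell(-j)=\delta_{j\ell},\qquad\varphi_\ell'(-j)=0\qquad(j=0,\dots,m).$$

Its coefficients are rational. Define

$$N(z)=w(z)^2\big[(1+z^2)I_n-6z\,e_1e_1^T\big]-\delta\sum_{\ell=1}^m\varphi_\ell(z)Q_\ell .$$

Choose the rational number $\delta>0$ so small that the last term has norm at most $1/32$ at $z=1,-\frac12,-\frac32,\dots,-m-\frac12$, and its second derivative has norm at most 1 at $z=0,-1,\dots,-m$.

For a unit vector $v$, the polynomial $q_v(z)=v^TN(z)v$ is monic of degree $2m+4$. Since $|w'(-j)|\ge1$, we have, for $0\le j\le m$ and $1\le\ell\le m$,

$$q_v(0)=0,\qquad q_v(-\ell)=-\delta\,v^TQ_\ell v,\qquad q_v'(-j)=0,\qquad q_v''(-j)\ge1.\tag{2}$$

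We claim that

$$q_v\text{ has only real roots}\iff v^TQ_\ell v\ge0\text{ for all }\ell.\tag{3}$$

A real polynomial $q$ with only real roots satisfies Laguerre's inequality $qq''\le(q')^2$ on $\mathbb R$, because $(q'/q)'\le0$ away from its roots. Applied at $z=-\ell$, this and (2) give $v^TQ_\ell v\ge0$.

Conversely, suppose all the inequalities hold. At $z=-\frac12,\dots,-m-\frac12$ we have $w(z)^2\ge1/16$, and so $q_v(z)>0$. By (2), each interval $(-\ell-\frac12,-\ell+\frac12)$ then contains at least two roots, counted with multiplicity. There is a double root at 0, and $q_v$ is positive just to its right. Since $v_1^2\ge1/2$, we have $q_v(1)\le-w(1)^2+1/32<0$, which gives two positive roots. This accounts for all $2m+4$ roots and proves (3).

### Construction of the Array

By (2), $N(0)=N'(0)=O$ and $N''(0)\succeq I$. Put $\gamma=2/\operatorname{tr}N''(0)$ and

$$G(z)=I_n-\frac{\gamma N(z)}{1+z^2}=I_n-z^2P+O(z^3),\qquad P=\tfrac\gamma2N''(0).\tag{4}$$

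Then $\operatorname{tr}P=1$ and $P\succeq(\gamma/2)I$. Since $1+z^2$ divides each $\varphi_\ell$, we can write

$$G(z)=\sum_{j=0}^{2m+2}G_jz^j+\frac{\alpha_0+\alpha_1z}{1+z^2}\,e_1e_1^T .$$

Let $T_0$ be the direct sum of two matrices. The first has $2m+3$ block rows, with $I_n$ on the block subdiagonal and zeros elsewhere. The second is $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Thus $T_0$ has order $p$, with $\det(I-zT_0)=1+z^2$ and $\operatorname{tr}(T_0^2)=-2$. For

$$U=[\,G_0\ \cdots\ G_{2m+2}\ \ \alpha_0e_1\ \ \alpha_1e_1\,],\qquad V^T=[\,I_n\ O\ \cdots\ O\ \ e_1\ \ 0\,],$$

we have $G(z)=U(I-zT_0)^{-1}V$. In particular, $UV=I_n$.

Append a basis of $\ker U$ to the columns of $V$. The resulting matrix $Z$ is nonsingular, and $U$ forms the first $n$ rows of $Z^{-1}$. Put $T=Z^{-1}T_0Z$. Then $G(z)$ is the leading block of

$$(I-zT)^{-1}=I+zT+z^2T^2+\cdots.$$

Comparison with (4) gives $T_{11}=O$ and $T_{12}T_{21}=-P$. Hence Lemma 2 applies with $\kappa=\gamma/2$.

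Define $\underline X$ by (1), with an integer $M$. The construction consists of a fixed number of interpolations and operations of rational linear algebra, each of polynomial size. It therefore takes polynomial time.

The matrix determinant lemma gives

$$\det(I-\hat v\hat v^T-zT)=(1+z^2)\big(1-v^TG(z)v\big)=\gamma\,q_v(z).$$

For $\underline Y=\underline Y(v)$, it follows that

$$\det(Y_1-zY_2)=\gamma\det(D)^2q_v(Mz).$$

So $\underline Y(v)$ is regular. By Lemma 1(ii) and (3), it lies in $\bar S_p$ exactly when $v$ corresponds to a point of $\mathcal Z$. Its distance from $\underline X$ is 1, and Lemma 2 excludes every other point of $\bar S_p$ at distance at most 1. Since $\bar S_p$ is closed, $f_p(\underline X)>1$ when $\mathcal Z$ is empty.

Finally, the root $z=0$ is double, while $Y_1$ has nullity 1. By Lemma 1(iii), $\underline Y(v)$ has rank larger than $p$. This proves Theorem 1. □

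### Proof of Corollary 1

By Lemma 1(i), the statement $f_p(\underline X)\le1$ is an existential sentence of polynomial length. For hardness, we use the following $\exists\mathbb R$-complete problem (Abrahamsen, Adamaszek, & Miltzow, 2022): decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[\frac12,2]^d$. Divide the variables by $2d$, write each equation as two inequalities, and apply Theorem 1. This proves (i).

A compact semialgebraic set is homeomorphic to a finite simplicial complex (Bochnak, Coste, & Roy, 1998, Theorem 9.2.1). After barycentric subdivision, a set of vertices spans a face exactly when its members are pairwise adjacent. The complex is then the subset of the unit ball given by

$$x_i\ge0,\qquad \sum_i x_i=1,\qquad x_ix_j=0\ \text{ for distinct nonadjacent }i,j.$$

The parametrization in Theorem 1(ii) is continuous and injective, so (ii) follows.

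For (iii), choose a generator $\xi$ of the field with $|\xi|\le1/2$, and let $d$ be its degree. Impose $x_{j+1}=x_1x_j$, the linear equation in $x$ given by the minimal polynomial of $\xi$, and rational bounds on $x_1$ that isolate $\xi$. Then $\mathcal Z=\{(\xi,\dots,\xi^d)\}$. □

### Proof of Lemma 2

Let $\underline Y\in\bar S_p$ with $\|\underline X-\underline Y\|\le1$.

Suppose first that $Y_1y=0$ for a unit vector $y$. Then

$$1\ge\|X_1-Y_1\|\ge\|D^2y\|\ge1.$$

Equality throughout forces $y=\hat v$ for some $v$, $X_1-Y_1=\hat v\hat v^T$, and $Y_2=X_2$.

It remains to exclude a nonsingular $Y_1$. We show that then $\operatorname{tr}[(Y_1^{-1}Y_2)^2]<0$, which is impossible when all eigenvalues are real. Write

$$Y_1=D(I-F)D,\qquad Y_2=M\,D(T-\tilde F)D.$$

Partition $F$ like $T$, and put $\rho=(1-\|F_{11}\|^2)^{1/2}$. The matrices $F_{12},F_{21},F_{22},\tilde F$ all have norm at most $\epsilon=\rho/M\le1/4$. Let $W=(I-F_{22})^{-1}$, so that $\|W\|_2\le4/3$, and define

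$$L_1=\begin{bmatrix}I&F_{12}W\\O&W\end{bmatrix},\qquad L_2=\begin{bmatrix}I&O\\WF_{21}&I\end{bmatrix},\qquad K=F_{11}+F_{12}WF_{21}.$$

Then $L_1(I-F)L_2=\operatorname{diag}(I-K,I)$, and $\|L_j-I\|\le2\epsilon$ for $j=1,2$. Hence $L_1(T-\tilde F)L_2=T+\Delta$, where

$$\|\Delta\|\le8\tau\epsilon=\eta\rho,\qquad \eta=\frac{8\tau}M\le\frac{\kappa}{24\tau}.$$

With $S=(I-K)^{-1}$, the matrix $M^{-1}Y_1^{-1}Y_2$ is similar to $\operatorname{diag}(S,I)(T+\Delta)$. The trace of its square is

$$t=\operatorname{tr}[(S\Delta_{11})^2]+2\operatorname{tr}[S(T_{12}+\Delta_{12})(T_{21}+\Delta_{21})]+\operatorname{tr}[(T_{22}+\Delta_{22})^2].$$

Put $s=\rho\|S\|$. Since $\operatorname{tr}(T_{22}^2)=\operatorname{tr}(T^2)+2\operatorname{tr}P=0$, we obtain

$$t\le-2\operatorname{tr}(SP)+\eta^2s^2+6\tau\eta s+3\tau\eta.\tag{5}$$

The number $s$ can be arbitrarily large, but the first term in (5) compensates for this. Indeed,

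$$\|K\|_2\le\sqrt{1-\rho^2}+\tfrac43\epsilon^2\le1-\rho^2/4,$$

and therefore

$$S+S^T-I=S^T(I-K^TK)S\succeq\tfrac14\rho^2S^TS.$$

Taking the trace against $P$ gives $2\operatorname{tr}(SP)\ge1+\kappa s^2/4$. Since $\kappa\le1$, (5) yields

$$t\le-1-\frac{\kappa s^2}4+\frac{\kappa s^2}8+\frac{\kappa(1+s^2)}8+\frac\kappa8\le-\frac34.$$

This completes the proof. □

## Arrays That Encode a Formula

Fix a formula, let $p=2(n+m+1)$, and let $L\ge2n$ be an integer. For $k=(k_0,\dots,k_n)^T$, let $s_j(k)$ be the sum of the three terms $\pm k_i$ that correspond to the literals of clause $j$, with a minus sign for a negated variable.

We use $2\times2$ blocks

$$\begin{bmatrix}0&1\\c_\ell+a_\ell(k)&b_\ell(k)\end{bmatrix},\qquad \ell=0,\dots,n+m,$$

as specified in Table 1. From now on, $g_\ell(k)$ denotes the squared difference of the two eigenvalues of block $\ell$.

**Table 1.** The blocks and their discriminants.

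| Block $\ell$ | $c_\ell$ | $a_\ell(k)$ | $b_\ell(k)$ | $g_\ell(k)$ |
|---|---|---|---|---|
| $0$ | $0$ | $-Lk_0$ | $k_0$ | $k_0(k_0-4L)$ |
| $i$, for $1\le i\le n$ | $-1$ | $k_0$ | $k_i$ | $k_i^2+4k_0-4$ |
| $n+j$, for $1\le j\le m$ | $4$ | $s_j(k)$ | $0$ | $16+4s_j(k)$ |

All eigenvalues can be made real by taking $k_0=0$ and $k_i=\pm2$ according to a satisfying assignment. They can also be made real, at higher cost, by taking $k=(4L,0,\dots,0)^T$.

Let $u=(0,1,0,1,\dots,0,1)^T$, and define the $(n+1)\times p$ matrix $C$ by

$$k^TC=(a_0(k),b_0(k),a_1(k),b_1(k),\dots).$$

Let $W(0)$ be the direct sum of the blocks at $k=0$, and put $W(k)=W(0)+uk^TC$. The diagonal blocks of $W(k)$ are those of Table 1.

The matrix $C$ contains $I_{n+1}$ as a submatrix. By appending unit vectors, we obtain nonsingular matrices $U$, with first column $u$, and $V$, with first rows $C$. Up to permutations, these are block triangular with two identity blocks on the diagonal. Hence $U^{\pm1}$ and $V^{\pm1}$ are integer matrices of norm at most $pL$. Set

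$$\Gamma=100L,\qquad\theta=1/\Gamma,\qquad\beta=2p^2L\Gamma,\qquad\Lambda=432\beta^3\Gamma,\qquad M_0=5p^2L^2\Gamma\Lambda.$$

Note that $\|W(k)\|\le\beta$ whenever $\|k\|\le\Gamma$. For an integer $M\ge M_0$, put

$$H=\Lambda\operatorname{diag}(0I_2,1I_2,\dots,(n+m)I_2)+W(0),$$

$$D_a=\operatorname{diag}(1,MI),\qquad D_b=\operatorname{diag}(I_{n+1},MI),$$

and define

$$X_1=M^2D_aU^{-1}V^{-1}D_b,\qquad X_2=D_aU^{-1}HV^{-1}D_b.\tag{6}$$

We take $M=M_0$ unless stated otherwise, and write $X(\lambda)=X_2-\lambda X_1$. The next lemma allows perturbations that are nonlinear in $\lambda$, since these will arise as Schur complements.

**Lemma 3.** *Let $E(\lambda)$ be a holomorphic $p\times p$ matrix function with $\|E(\lambda)\|\le\Gamma$ for $|\lambda|\le1/2$. Let $k$ consist of the first $n+1$ entries of the first row of $E(0)$.*

*For each $\ell$, the function $\det(X(\lambda)+E(\lambda))$ has exactly two zeros $\lambda=(\Lambda\ell+\zeta)/M^2$ with $|\zeta|<3\beta$, counted with multiplicity. At each zero the matrix has nullity 1. The squared difference $h_\ell$ of the two values of $\zeta$ satisfies*

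$$|h_\ell-g_\ell(k)|\le\theta.$$

*If $E$ depends holomorphically on a parameter, so does $h_\ell$.*

**Proof.** For $|\zeta|\le3\beta$ we have $|\lambda|\le1/M$. Schwarz's lemma then gives $\|E(\lambda)-E(0)\|\le4\Gamma/M$. Therefore $D_a^{-1}E(\lambda)D_b^{-1}$ is within $5\Gamma/M$ of $e_1(k^T,0)$, and

$$UD_a^{-1}\big(X(\lambda)+E(\lambda)\big)D_b^{-1}V=\Lambda J+W(k)+\Delta(\zeta)-\zeta I.$$

Here $\|\Delta(\zeta)\|\le1/\Lambda$, and $J$ is diagonal with $j$th block $(j-\ell)I_2$.

For complex $\sigma$ with $0<|\sigma|\le r=\Lambda/(6\beta)$, consider

$$F_\sigma(\zeta)=(\sigma^{-1}\Lambda J-\zeta I)+(W(k)+\sigma\Delta(\zeta)).$$

On the circle $|\zeta|=3\beta$, the singular values of the first term are at least $3\beta$, and the second term has norm at most $\beta+1$. By the argument principle, $\det F_\sigma$ has as many zeros inside the circle as the determinant of the first term, namely two.

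Multiply the rows outside block $\ell$ by $\sigma$. The resulting matrix extends holomorphically to $\sigma=0$, where the zeros of its determinant are the eigenvalues of block $\ell$. The power sums of the two zeros are contour integrals over the circle. So their squared difference $h(\sigma)$ is holomorphic in $\sigma$ and in any parameter of $E$. Since $|h(\sigma)|\le36\beta^2$, Schwarz's lemma gives

$$|h_\ell-g_\ell(k)|=|h(1)-h(0)|\le72\beta^2/r=\theta.$$

If $F_1(\zeta)$ had nullity at least 2, it would have a unit null vector $x$ whose first entry in block $\ell$ is zero. The first row of that block bounds the second entry by $1/\Lambda$. The equation $\Lambda Jx=(\zeta I-W(k)-\Delta)x$ bounds the norm of the remaining entries by $5\beta/\Lambda$. This contradicts $\|x\|=1$. □

When $E(\lambda)$ is real for real $\lambda$, each $h_\ell$ is real. The two zeros are then real if $h_\ell\ge0$ and nonreal otherwise.

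**Lemma 4.** *In Lemma 3, suppose $E(\lambda)$ is real for real $\lambda$.*

(i) *Suppose all $p$ zeros are real and $k_0<4L-\theta$. Then $k_0\le\theta$, we have $k_i^2\ge4-4k_0-\theta$ for $1\le i\le n$, and the signs of $k_1,\dots,k_n$ satisfy the formula.*

(ii) *If $k=(k_0,0,\dots,0)^T$ with $k_0\ge4L+\theta$, then all $p$ zeros are real.*

(iii) *If the formula is satisfiable, there is a $k^*$ with $\|k^*\|^2\le4n+6n\theta$ such that all $p$ zeros are real whenever $k=k^*$.*

**Proof.** In (i), all $g_\ell(k)\ge-\theta$. Block 0 excludes $\theta\le k_0\le4L-\theta$. Block $i$ gives the bound on $k_i^2$, whence $|k_i|\ge1.9$. A violated clause would have $s_j(k)\le-5.7$ and $g_{n+j}(k)<-\theta$.

In (ii), all $g_\ell(k)\ge\theta$. The same holds in (iii) for $k_0^*=-\theta$ and $k_i^*=\pm\sqrt{4+5\theta}$, with signs taken from a satisfying assignment. □

## The Type of Degeneracy

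Here we prove Theorem 2. Take $L=2n$ in (6). The matrix $X_2X_1^{-1}$ is similar to $H/M^2$, which does not depend on the choice of clauses. This proves (i). It has nonreal eigenvalues, so $\underline X\notin\bar S_p$.

Let $\underline Y$ be an optimal limit. By Lemma 4(ii), $\|\underline Y-\underline X\|\le4L+\theta$. Hence Lemma 3 applies to $E(\lambda)=Y_2-\lambda Y_1-X(\lambda)$. It locates all $p$ eigenvalues of $\underline Y$, and shows that they are finite and have nullity 1. The number of two-factor degeneracies is therefore the number of $\ell$ with $h_\ell=0$. This number is positive, because an interior point of $\bar S_p$ cannot be optimal.

### Suppose the Formula Is Unsatisfiable

By Lemma 4(i), $k_0\ge4L-\theta$. Thus

$$\sum_{i\ge1}k_i^2\le(4L+\theta)^2-(4L-\theta)^2=0.16.$$

Table 1 gives $h_\ell>0$ for all $\ell\ge1$. So there is exactly one two-factor degeneracy.

### Suppose the Formula Is Satisfiable

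Now $\|k\|^2\le4n+6n\theta$ by Lemma 4(iii). Combining this with Lemma 4(i), we find $|k_0|\le2\theta$ and $1.9\le|k_i|\le2.1$. Every clause has a true literal, so $s_j(k)\ge-2.3$ and $h_{n+j}>0$.

We show that $h_i=0$ for each $i\in\{0,\dots,n\}$. Let $\epsilon=1/(2n)$, and define a direction $d$ as follows.

- If $i\ge1$, take $d_0=-\epsilon$, $d_i=-k_i$, and $d_j=\epsilon k_j$ for the other $j$.
- If $i=0$, take $d_0=2$ and $d_j=-k_j/2$ for $j\ge1$.

In both cases $k^Td<0$, and $d^T\nabla g_j(k)\ge\epsilon$ for all $j\in\{0,\dots,n\}\setminus\{i\}$.

Add $\sigma e_1(d^T,0)$ to $Y_2$. Lemma 3 applies for all complex $|\sigma|\le1$. By Cauchy's estimate, the derivatives of $h_j$ and $g_j(k+\sigma d)$ at $\sigma=0$ differ by at most $\theta<\epsilon$. So these $h_j$ have positive derivative, while the loss has negative derivative. If $h_i>0$, a small $\sigma>0$ would keep the array in $\bar S_p$ and reduce the loss. Hence $h_i=0$, and there are exactly $n+1$ two-factor degeneracies.

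### Completion of the Proof

Optimal limits of arrays tending to $\underline X$ are bounded, and they accumulate only at optimal limits of $\underline X$. The inequalities $h_\ell>0$ and the signs of the derivatives above are strict, so they persist nearby. This proves (ii).

Satisfiability remains NP-complete when each variable occurs at most four times (Tovey, 1984). In that case $m\le4n/3$, and $2(n+1)\ge3p/7$. □

As an example, take $n=3$ and $m=8$. The eight different clauses form an unsatisfiable formula, and eight copies of one clause form a satisfiable one. We obtain two $24\times24\times2$ arrays with the same Jordan form. The first has one two-factor degeneracy and the second has four. Thus no rule based on eigenvalues can predict the type of degeneracy, whatever its computational cost.

## The Occurrence of Degeneracy

Next, we prove Theorem 3. We border (6) with two rows and two columns. The fit can retain only one of each, and the better choice depends on the formula.

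Let $L=2n$ and $R=p+1$. Put $\nu=8L^2N$ and $\tau=8L^3N^2$, where $N$ is a sufficiently large integer that does not depend on the formula. Note that $\nu^2/\tau=8L$ and $L\nu/\tau=1/N$. All constants implied by $O(\cdot)$ are absolute.

In (6), take $M=\max(M_0,\tau^4p^4L^2\Lambda)$. Since $\|H\|\le p^2\Lambda$, we have

$$\|X_1^{-1}\|,\ \|X_1^{-1}X_2\|,\ \|X_2X_1^{-1}\|\le\tau^{-4}.\tag{7}$$

Define $\underline Z$ by

$$Z_2-\lambda Z_1=\begin{bmatrix}X(\lambda)&u_1&u_2\\v_1^T&\tau(1-\lambda)&0\\v_2^T&0&\tau(1+\lambda)\end{bmatrix},$$

where $u_1=\nu e_1$, $u_2=\nu e_2$, $v_1=-\nu e_1$ and $v_2=\nu e_2+Le_3$. We prove the assertion for every $\underline Z'$ with $\|\underline Z'-\underline Z\|\le\tau^{-2}$. The array of the theorem is then $\tau^2\underline Z$.

### Locating the Optimal Limits

For unit vectors $a,b\in\mathbb R^2$, let $\underline Z^{ab}$ be the $R\times R\times2$ array with slices $\operatorname{diag}(I,a^T)Z_k\operatorname{diag}(I,b)$. With $f_0=2\tau^2+2\nu^2$, direct computation gives

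$$\|\underline Z\|^2-\|\underline Z^{ab}\|^2=f_0+L^2a_1^2+2\tau^2(a_1^2b_2^2+a_2^2b_1^2).\tag{8}$$

For $a=b=e_j$, the Schur complement of the corner entry is

$$X(\lambda)-\frac{u_jv_j^T}{\tau(1\mp\lambda)},$$

with the minus sign for $j=1$. Lemma 3 applies, with $k=(8L,0,\dots,0)^T$ for $j=1$ and $k=0$ for $j=2$. Whenever Lemma 3 applies to such a Schur complement, it locates $p$ of the $p+1$ eigenvalues. The remaining one is simple, and it is real by conjugation symmetry.

By Lemma 4(ii), the choice $j=1$, padded with zeros, lies in $\bar S_R$. Its loss is $f_0+L^2$. If the formula is satisfiable, we may instead take $j=2$ and add $e_1(k^{*T},0)$ to the second slice. This gives a point of $\bar S_R$ with loss at most $f_0+4n+1$.

Let $t=4n+1$ if the formula is satisfiable, and $t=L^2$ otherwise. Any optimal limit $\underline Y$ of $\underline Z'$ then satisfies

$$\|\underline Y-\underline Z\|^2\le f_0+t+O(1/\tau)\le9\tau^2.\tag{9}$$

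The row and column unfoldings of $\underline Y$ have rank at most $R$. So there are unit vectors $y,x$ with $y^TY_k=0$ and $Y_kx=0$ for both slices. Let $y',x'$ consist of their first $p$ entries. By (9), $\|y'^TX_1\|$ and $\|X_1x'\|$ are at most $3\tau$. By (7), the vectors $y'$, $x'$, $y'^TX_2$ and $X_2x'$ are $O(\tau^{-3})$.

Choose $a$ and $b$ orthogonal to the last two entries of $y$ and $x$, respectively. Rotate the last two rows and columns so that $\underline Y^{ab}$ and $\underline Z^{ab}$ are the leading subarrays. The last row and column of $\underline Y$ are now linear combinations of the first $p$ rows and columns. Hence $\underline Y$ and $\underline Y^{ab}$ have equal rank, and $\underline Y^{ab}\in\bar S_R$.

The preceding bounds show that this row and column of $\underline Y$ have norm $O(\tau^{-2})$, apart from their first $p$ entries in the first slice. At those entries $\underline Z$ vanishes. The last row and column therefore contribute at least (8), minus $O(1/\tau)$, to the loss. From (9),

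$$\|\underline Y^{ab}-\underline Z^{ab}\|^2+L^2a_1^2+2\tau^2(a_1^2b_2^2+a_2^2b_1^2)\le t+O(1/\tau).\tag{10}$$

It follows that $\|\underline Y^{ab}-\underline Z^{ab}\|\le2L$. It also follows that, after sign changes, $a$ and $b$ are both within $O(L/\tau)$ of the same vector $e_j$.

For $|\lambda|\le1/2$, the borders of $Y_2^{ab}-\lambda Y_1^{ab}$ are thus $u_j+O(L)$ and $v_j+O(L)$, and its corner is $\tau(1\mp\lambda)+O(L)$. Its Schur complement is $X(\lambda)+E(\lambda)$, with

$$E(\lambda)=E^\circ(\lambda)-\frac{u_jv_j^T}{\tau(1\mp\lambda)}+O(1/N).\tag{11}$$

Here $E^\circ(\lambda)$ is the leading $p\times p$ block of $(Y_2-Z_2)-\lambda(Y_1-Z_1)$. Since $\|E(\lambda)\|\le\Gamma$, Lemma 3 applies. So $\underline Y^{ab}$ is regular, and all its eigenvalues have nullity 1. By Lemma 1(ii), they are real.

### Suppose the Formula Is Unsatisfiable

If $j=2$, then (11) gives $|k_0|\le2L+O(1/N)$, contrary to Lemma 4(i). So $j=1$. Now (10) gives $\|\underline Y^{ab}-\underline Z^{ab}\|=O(1/N)$, and hence

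$$k=(8L,0,\dots,0)^T+O(1/N).$$

By Table 1, all $h_\ell$ are positive. The eigenvalues of $\underline Y^{ab}$ are real and distinct, so $\underline Y$ has rank $R$. It is a best rank-$R$ approximation of $\underline Z'$.

### Suppose the Formula Is Satisfiable

Since $L^2=4n^2>t+1$, inequality (10) forces $j=2$. Assume that $\underline Y$ has rank at most $R$. By Lemma 1(iii), the eigenvalues of $\underline Y^{ab}$ are distinct, and all arrays near $\underline Y^{ab}$ have rank $R$.

Hence $\underline Y$ locally minimizes the distance to $\underline Z'$ on the linear space of arrays whose slices have null vectors $y$ and $x$. It is therefore the orthogonal projection of $\underline Z'$ on that space, and

$$(I-yy^T)(Y_k-Z_k')(I-xx^T)=O.$$

Expanding this identity shows that the leading $p\times p$ block of $Y_k-Z_k'$ has norm $O(\tau(\|y'\|+\|x'\|))=O(\tau^{-2})$. By (11), $k=O(1/N)$. But then $g_1(k)<-3$, and $\underline Y^{ab}$ has nonreal eigenvalues, a contradiction.

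So every optimal limit has rank larger than $R$. This proves Theorem 3. □

## Approximating the Infimum

For the array (6), Lemma 4 gives $f_p(\underline X)\le4n+1$ if the formula is satisfiable, and $f_p(\underline X)\ge(4L-\theta)^2$ otherwise. To prove Theorem 4, we remove the large entries while keeping most of this gap.

Choose $B=O(\log(pL))$ such that all entries of $\underline X$ are smaller than $2^B$ in absolute value. Binary expansion gives

$$2^{-B}X(\lambda)=\sum_{j=1}^B2^{-j}P_j(\lambda),$$

where the pencils $P_j$ have coefficients in $\{-1,0,1\}$. Consider the linear map that sends vectors $y_0,y_1,y_1',\dots,y_B,y_B'\in\mathbb R^p$ to

$$\sum_{j=1}^BP_j(\lambda)y_j,\qquad y_j+y_j'-y_{j-1},\qquad y_j-y_j'\qquad(j=1,\dots,B).$$

Its matrix is the pencil of an array $\underline X^*$ of order $p^*=(2B+1)p$, with entries in $\{-1,0,1\}$. It has the block form

$$\begin{bmatrix}O&F(\lambda)\\G&K\end{bmatrix},$$

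where $\|G\|_2=1$ and $\|F(\lambda)\|\le2p\sqrt B$ for $|\lambda|\le1/2$. The constant matrix $K$ is $\sqrt2$ times an orthogonal matrix, plus a matrix of spectral norm at most 1. Hence $\|K^{-1}\|_2<3$. Setting the last $2B$ expressions to zero gives $y_j=2^{-j}y_0$, so the Schur complement of $K$ is $2^{-B}X(\lambda)$.

If the formula is satisfiable, add $2^{-B}e_1(k^{*T},0)$ to the leading block of the second slice. By Lemma 4(iii), the result is regular and all its eigenvalues are real. Hence

$$f_{p^*}(\underline X^*)\le4^{-B}(4n+1).$$

On the other hand, consider a perturbation of $\underline X^*$ of norm $\eta\le1/10$. For $|\lambda|\le1/2$, it leaves the lower right block invertible and changes the Schur complement by at most $cp\sqrt B\,\eta$, where $c\ge1$ is an absolute constant. Suppose that

$$\eta\le\frac{3L\,2^{-B}}{cp\sqrt B},$$

a bound smaller than $1/10$. Then Lemma 3 applies with $|k_0|\le3L$. By Lemma 4(i), the perturbed array can lie in $\bar S_{p^*}$ only if the formula is satisfiable. For an unsatisfiable formula, therefore,

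$$f_{p^*}(\underline X^*)\ge4^{-B}\,\frac{9L^2}{c^2p^2B}.$$

Fix a positive integer $s$ with $s/(s+1)>1-\varepsilon$, and take $L=2^{p^s}$. Then $p^*=O(p^{s+1})$, and the construction takes polynomial time. For large $p$, the ratio of the two bounds exceeds $2^{p^s}>2^{(p^*)^{1-\varepsilon}}$. This proves Theorem 4. □

## Discussion

Eigenvalues tell us whether a two-slice array can be fitted exactly, and they describe the degeneracy once an optimal limit is known. We have shown that the step from the data to the optimal limit can encode any system of real polynomial equations. Unless P = NP, no polynomial-time method finds the infimum, the occurrence of degeneracy, or its type for all two-slice arrays. This applies also to the reformulation of Stegeman & De Lathauwer (2009), which guarantees that an optimum exists.

We add the following remarks.

- The hardness and universality statements carry over to any fixed number of slices larger than two. Appending zero slices does not change the infimum, and every optimal limit vanishes on those slices.
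- Theorem 4 is tied to the two-valued typical rank $\{R,R+1\}$ of real $R\times R\times2$ arrays (Ten Berge & Kiers, 1999), which Stegeman (2006) identified as a cause of degeneracy. Truncating the singular value decompositions of the first two unfoldings at rank $R$ gives an array with loss at most $2f_R(\underline X)$ (cf. De Lathauwer, De Moor, & Vandewalle, 2000). That array is a limit of real arrays of rank at most $R+1$, and of complex arrays of rank at most $R$. So a factor 2 is easy to reach if one extra component, or complex components, are allowed.
- An array with several optimal limits is exceptional, since almost every point has a unique nearest point in a closed set. Corollary 1(ii) describes what can happen at such arrays. Theorems 2 and 3, in contrast, cannot be avoided by discarding a set of zero volume.

Our arrays are specially constructed, and the results say nothing about random data. Also, the differences in loss that we exploit are small compared with the total sum of squares. The array (6) with $L=2n$ shows that computing $f_p(\underline X)/\|\underline X\|^2$ to within some inverse polynomial in $p$ is NP-hard. We do not know whether, for two slices and general $R$, the optimal fit percentage can be found efficiently to within any fixed number of percentage points.

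## References

Abrahamsen, M., Adamaszek, A., & Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM, 69*, Article 4.

Ahmadi, A.A., Chaudhry, A., Narang, I., & Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Blondel, V., & Tsitsiklis, J.N. (1997). NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization, 35*, 2118–2127.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Carroll, J.D., & Chang, J.J. (1970). Analysis of individual differences in multidimensional scaling via an n-way generalization of Eckart–Young decomposition. *Psychometrika, 35*, 283–319.

De Lathauwer, L., De Moor, B., & Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications, 21*, 1253–1278.

De Silva, V., & Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications, 30*, 1084–1127.

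Fu, M. (2004). Pole placement via static output feedback is NP-hard. *IEEE Transactions on Automatic Control, 49*, 855–857.

Gillis, N., & Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications, 32*, 1149–1165.

Harshman, R.A. (1970). Foundations of the Parafac procedure. *UCLA Working Papers in Phonetics, 16*, 1–84.

Håstad, J. (1990). Tensor rank is NP-complete. *Journal of Algorithms, 11*, 644–654.

Hillar, C.J., & Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM, 60*, Article 45.

Ja' Ja', J. (1979). Optimal evaluation of pairs of bilinear forms. *SIAM Journal on Computing, 8*, 443–462.

Kailath, T. (1980). *Linear systems*. Englewood Cliffs, NJ: Prentice-Hall.

Koiran, P. (2024). An efficient uniqueness theorem for overcomplete tensor decomposition. arXiv:2404.07801.

Krijnen, W.P., Dijkstra, T.K., & Stegeman, A. (2008). On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model. *Psychometrika, 73*, 431–439.

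Kruskal, J.B., Harshman, R.A., & Lundy, M.E. (1989). How 3-MFA data can cause degenerate Parafac solutions, among other relationships. In R. Coppi & S. Bolasco (Eds.), *Multiway data analysis* (pp. 115–121). Amsterdam: North-Holland.

Liu, Z. (2026). Computational complexity of static output feedback stabilization. arXiv:2610.00390.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Mnëv, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics, 1346*, 527–543.

Noferini, V., & Poloni, F. (2026). Matrix nearness problems revisited. arXiv:2610.40313.

Schaefer, M., & Štefankovič, D. (2018). The complexity of tensor rank. *Theory of Computing Systems, 62*, 1161–1174.

Shitov, Y. (2016). How hard is the tensor rank? arXiv:1611.01559.

Song, Z., Woodruff, D.P., & Zhong, P. (2019). Relative error tensor low rank approximation. In *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms* (pp. 2772–2789).

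Stegeman, A. (2006). Degeneracy in Candecomp/Parafac explained for p × p × 2 arrays of rank p + 1 or higher. *Psychometrika, 71*, 483–501.

Stegeman, A. (2008). Low-rank approximation of generic p × q × 2 arrays and diverging components in the Candecomp/Parafac model. *SIAM Journal on Matrix Analysis and Applications, 30*, 988–1007.

Stegeman, A. (2010). The Generalized Schur Decomposition and the rank-R set of real I × J × 2 arrays. arXiv:1011.3432.

Stegeman, A. (2013). On the (non)existence of best low-rank approximations of generic I × J × 2 arrays. arXiv:1309.5727.

Stegeman, A., & De Lathauwer, L. (2009). A method to avoid diverging components in the Candecomp/Parafac model for generic I × J × 2 arrays. *SIAM Journal on Matrix Analysis and Applications, 30*, 1614–1638.

Ten Berge, J.M.F., & Kiers, H.A.L. (1999). Simplicity of core arrays in three-way principal component analysis and the typical rank of p × q × 2 arrays. *Linear Algebra and its Applications, 294*, 169–179.

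Ten Berge, J.M.F., Kiers, H.A.L., & De Leeuw, J. (1988). Explicit Candecomp/Parafac solutions for a contrived 2 × 2 × 2 array of rank three. *Psychometrika, 53*, 579–584.

Tovey, C.A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*, 85–89.
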